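# Actively Learning $\mathcal{EL}$-Concepts under a Fixed Ontology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funk, Jung, and Lutz used an infinite family of $\mathcal{ELI}$-ontologies to prove that $\mathcal{EL}$-concepts are not polynomial query learnable. We ask whether a single ontology can have this effect. We show that (1) under every fixed $\mathcal{ALCI}$-ontology, Horn or not, $\mathcal{EL}$-concepts are polynomial query learnable with membership queries alone; (2) under every fixed $\mathcal{ELI}$-ontology, they are polynomial time learnable with membership queries alone; and (3) they are polynomial time learnable under every fixed $\mathcal{ALCI}$-ontology if and only if P = NP. Finally, (4) there is a fixed $\mathcal{ALCIQ}$-ontology under which they are not polynomial query learnable, even with equivalence queries that use arbitrary conjunctive queries.

## 1 Introduction

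Writing a description logic concept takes knowledge of both logic and the application. Angluin's model of exact learning [Angluin, 1988] divides this work: a learner who knows the logic identifies the concept by questioning an oracle who knows the application. Funk, Jung, and Lutz [2021] studied the model in the presence of an ontology. They showed that $\mathcal{EL}$-concepts are polynomial time learnable under $\mathcal{EL}^r$-ontologies, and they proved two unconditional lower bounds. Membership queries alone do not suffice, even under ontologies without roles. Under $\mathcal{ELI}$-ontologies, membership and equivalence queries together do not suffice.

In both lower bounds, the ontology grows with the concept to be learned. In applications, an ontology is usually written once and many concepts are then formulated under it. We therefore ask: *is there a single ontology under which $\mathcal{EL}$-concepts cannot be learned efficiently?* The known techniques do not settle this. The algorithms that use only membership queries rely on finite frontiers, which need not exist even under $\{A\equiv\exists r.A\}$ [Jung et al., 2024]. Those that also use equivalence queries rely on universal models and products, which are lost when the ontology contains disjunction.

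We use the protocol of Funk et al. [2021]. The learner knows the ontology $\mathcal O$ and a finite signature $\Sigma$ that contains the symbols of $\mathcal O$ and of the target $\mathcal{EL}$-concept $C_T$. A *membership query* asks whether $\mathcal A,\mathcal O\models C_T(a)$ for an ABox $\mathcal A$ and individual $a$. An *equivalence query* proposes an $\mathcal{EL}$-concept. Unless it has the same answers as $C_T$ on all ABoxes under $\mathcal O$, the oracle returns a pair $(\mathcal A,a)$ on which they differ. A *CQ-equivalence query* may propose any unary conjunctive query (CQ). *Polynomial time learnability under $\mathcal O$* means that the time used is, at every moment, polynomial in the sizes of $C_T$, $\Sigma$, and the largest counterexample received so far. *Polynomial query learnability* imposes this bound only on the total size of the queries.

Our main result is that no $\mathcal{ALCI}$-ontology prevents polynomial query learnability, and that equivalence queries are not even needed. The algorithm uses no products. It collects maximal *negative* examples, and it finds new ones by growing an ABox that always remains negative. For $\mathcal{ELI}$-ontologies, a second algorithm attains polynomial time. In both cases the degree of the polynomial is independent of the ontology.

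Two lower bounds show where these results end. Adding one inclusion $\top\sqsubseteq X_0\sqcup X_1$ to a certain $\mathcal{ELI}$-ontology rules out polynomial time learning unless P = NP, although subsumption between $\mathcal{EL}$-concepts remains tractable. With number restrictions, a single ontology rules out polynomial query learning. The table summarizes the results. Full proofs are given in the appendix.

| Language of the fixed ontology | Always polynomial query learnable | Always polynomial time learnable |
|---|---|---|
| $\mathcal{ELI}$ | yes | yes (Theorem 2) |
| $\mathcal{ALCI}$ | yes (Theorem 1) | iff P = NP (Theorems 1 and 3) |
| $\mathcal{ALCIQ}$ | no (Theorem 4) | no |

**Related work.** Learning with only membership queries is possible in polynomial time for $\mathcal{ELI}$-concepts without an ontology [ten Cate and Dalmau, 2022] and under certain *DL-Lite* ontologies [Funk et al., 2022]. See Funk [2025] for a systematic account of the area. We know of no earlier efficient algorithm for exactly learning $\mathcal{EL}$-concepts under non-Horn ontologies.

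Maximal negative examples are known as duals or split-partners. For $\mathcal{EL}$-concepts, they have polynomial size without an ontology [Fortin et al., 2022; ten Cate et al., 2023] and under RDFS ontologies [Jung et al., 2024]. See also ten Cate et al. [2024] for characterizations by examples under *DL-Lite*. The closest work is Jung et al. [2024], who construct split-partners of exponential size for $\mathcal{ELI}$-concepts under $\mathcal{ALCHI}$-ontologies, using the type structures of Bienvenu et al. [2014]. They obtain exponential learning algorithms from them, and efficient ones only from frontiers. Our duals are a direct combination of these constructions. The main new step is to use them for finding the target efficiently, and not only for verifying it.

## 2 Preliminaries

**Concepts and Ontologies.** A *role* $R$ is a role name $r$ or its inverse $r^-$. $\mathcal{ALCI}$-concepts are built from $\top$ and concept names using $\neg C$, $C\sqcap D$, and $\exists R.C$, with $\bot,\sqcup,\forall$ as abbreviations. $\mathcal{ELI}$ omits negation, $\mathcal{EL}$ also omits inverse roles, and $\mathcal{ALCIQ}$ extends $\mathcal{ALCI}$ with $({\le}k\,R.C)$. An ontology $\mathcal O$ is a finite set of inclusions $C\sqsubseteq D$; see Baader et al. [2017] for the semantics. We write $\mathsf{sub}(\mathcal O)$ for its subconcepts, $\mathsf{sig}(\mathcal O)$ for its symbols, $\|\cdot\|$ for size, and $\sqsubseteq_{\mathcal O}$ and $\equiv_{\mathcal O}$ for subsumption and equivalence under $\mathcal O$. We assume that $\mathcal O$ is satisfiable. The word *model* on its own means a model of $\mathcal O$. Only symbols from $\Sigma$ are used unless stated otherwise.

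**Examples.** As in Funk et al. [2021], an interpretation is a non-empty set of assertions $A(d)$ and $r(d,e)$, which for us also contains $\top(d)$ for each element $d$. An ABox $\mathcal A$ is a finite interpretation, with elements $\mathsf{ind}(\mathcal A)$, and $\mathcal I$ satisfies it if $\mathcal A\subseteq\mathcal I$. An *example* $(\mathcal A,a)$ is *positive* for a concept or CQ $q$ if $\mathcal A,\mathcal O\models q(a)$, and *negative* otherwise. If $q$ is not mentioned, it is $C_T$. An ABox that is inconsistent with $\mathcal O$ is thus positive, and subsets of a negative ABox are negative. We write $(\mathcal A_C,a_C)$ for the concept $C$ viewed as a tree-shaped ABox with its root.

We write $(\mathcal I,d)\preceq(\mathcal J,e)$ if some *simulation* contains $(d,e)$. This is a relation $S$ such that, for $(x,y)\in S$, all concept names of $x$ hold at $y$, and every $r$-successor of $x$ is $S$-related to an $r$-successor of $y$, for all role names $r$. Simulations preserve $\mathcal{EL}$-concepts.

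**Types.** Let $\mathcal O$ be an $\mathcal{ALCI}$-ontology. The *type* $\mathsf{tp}_{\mathcal I}(d)$ is the set of all $C\in\mathsf{sub}(\mathcal O)$ with $d\in C^{\mathcal I}$. The set $T$ of types that occur in models has size at most $2^{\|\mathcal O\|}$ and is computable in time $2^{O(\|\mathcal O\|)}$ by type elimination. We write $t\to_r t'$ if

- $C\in t'$ implies $\exists r.C\in t$, for all $\exists r.C\in\mathsf{sub}(\mathcal O)$, and
- $C\in t$ implies $\exists r^-.C\in t'$, for all $\exists r^-.C\in\mathsf{sub}(\mathcal O)$.

In every model $\mathcal I$, the map $\tau=\mathsf{tp}_{\mathcal I}$ satisfies:

- **(T1)** $A(d)\in\mathcal I$ iff $A\in\tau(d)$, for all concept names $A\in\mathsf{sig}(\mathcal O)$;
- **(T2)** $r(d,e)\in\mathcal I$ implies $\tau(d)\to_r\tau(e)$;
- **(T3)** if $\exists R.C\in\tau(d)$, then $d$ has an $R$-successor $e$ with $C\in\tau(e)$.

The following facts are standard.

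**Lemma 1.** *Let $\mathcal O$ be an $\mathcal{ALCI}$-ontology.*

1. *If a map $\tau$ from the elements of an interpretation $\mathcal I$ to $T$ satisfies (T1)–(T3), then $\mathcal I$ is a model and $\tau=\mathsf{tp}_{\mathcal I}$.*
2. *$(\mathcal A,a)$ is negative for $C$ iff there is a homomorphism $h$ from $\mathcal A$ to a model $\mathcal I$ with $h(a)\notin C^{\mathcal I}$.*

In particular, $(\mathcal A_D,a_D)$ is positive for $C$ iff $D\sqsubseteq_{\mathcal O}C$. A finite pointed model is positive for an $\mathcal{EL}$-concept iff it satisfies that concept.

**Duals.** An *atom* is an $\mathcal{EL}$-concept of the form $A$ or $\exists r.E$. We write $\mathsf{top}(E)$ for the set of atoms that are top-level conjuncts of $E$. Let $t\in T$ and let $\alpha$ be an atom or $\bot$. A pointed model $(\mathcal I,d)$ *realizes* $(t,\alpha)$ if $d$ has type $t$ and $d\notin\alpha^{\mathcal I}$. A pair that is realized in some model is a *reason*. A pointed model $(\mathcal M,m)$ *covers* a reason $\rho$ if it realizes $\rho$ and $(\mathcal I,d)\preceq(\mathcal M,m)$ for all $(\mathcal I,d)$ that realize $\rho$.

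The *dual* $\mathcal D_C$ of an $\mathcal{EL}$-concept $C$ has as elements the reasons $(t,\alpha)$ in which $\alpha$ is $\bot$ or a subconcept of $C$. It contains

- $A((t,\alpha))$ if $A\in t$, or if $A\notin\mathsf{sig}(\mathcal O)$ and $A\ne\alpha$;
- $r((t,\alpha),(t',\alpha'))$ if $t\to_r t'$ and, in case $\alpha$ has the form $\exists r.E$, also $\alpha'\in\mathsf{top}(E)$.

Let $\mathsf{du}(C)$ be the set of all examples $(\mathcal D_C,(t,\alpha))$ with $\alpha\in\mathsf{top}(C)$.

**Lemma 2.** *Let $\mathcal O$ be an $\mathcal{ALCI}$-ontology and $C,D$ be $\mathcal{EL}$-concepts.*

1. *$\mathcal D_C$ is a model, and $(\mathcal D_C,\rho)$ covers $\rho$ for each of its elements $\rho$.*
2. *$D\sqsubseteq_{\mathcal O}C$ iff no member of $\mathsf{du}(C)$ satisfies $D$.*
3. *$\mathcal D_C$ is computable in time $2^{O(\|\mathcal O\|)}\cdot\mathrm{poly}(\|C\|,|\Sigma|)$.*

Thus membership queries on $(\mathcal A_C,a_C)$ and on the members of $\mathsf{du}(C)$ decide whether $C\equiv_{\mathcal O}C_T$.

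## 3 Learning under $\mathcal{ALCI}$-Ontologies

**Theorem 1.** *$\mathcal{EL}$-concepts can be learned under $\mathcal{ALCI}$-ontologies using only membership queries, of total size polynomial in $\|C_T\|$, $|\Sigma|$, and the number $|T|\le2^{\|\mathcal O\|}$ of types. If P = NP, the algorithm can be implemented in time $2^{O(\|\mathcal O\|)}\cdot\mathrm{poly}(\|C_T\|,|\Sigma|)$.*

By the lower bounds of Funk et al. [2021], $|T|$ cannot be replaced with $\|\mathcal O\|$.

### 3.1 Algorithm Overview

The learner guesses a bound $n$ on $\|C_T\|$ and maintains a *library* $L$ of finite pointed models. Its aim is to cover the elements of the unknown dual $\mathcal D_{C_T}$ by members of $L$.

For a set $N$ of pointed models, an *$N$-candidate* is an $\mathcal{EL}$-concept of size at most $n$ that is false in all members of $N$. An $N$-candidate $E$ is *weakest* for a preorder $\le$ if every $N$-candidate $E'$ with $E\le E'$ also satisfies $E'\le E$. There are finitely many candidates, so a weakest one exists if any does.

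> **Algorithm 1.** For $n=1,2,\dots$, set
> $$L:=\{(\mathcal D_\top,(t,\bot))\mid t\in T\}\cup\bigcup_{A\in\Sigma}\mathsf{du}(A)$$
> and repeat the following $n|T|+1$ times.
>
> 1. Use membership queries to find the set $N$ of negative members of $L$.
> 2. Choose an $N$-candidate $E$ that is weakest for $\sqsubseteq_{\mathcal O}$. If there is none, go to the next $n$.
> 3. If $(\mathcal A_E,a_E)$ is positive, test whether $E\equiv_{\mathcal O}C_T$. If so, return $E$. If not, go to the next $n$.
> 4. If $(\mathcal A_E,a_E)$ is negative, set $L:=L\cup\mathsf{descend}(E)$.

When $n\ge\|C_T\|$, the target is itself a candidate. A weakest candidate $E$ with $E\sqsubseteq_{\mathcal O}C_T$ is then equivalent to it. The difficulty is to make progress in Step 4, where the learner knows that $E\not\sqsubseteq_{\mathcal O}C_T$ but has no countermodel.

### 3.2 The descend Subroutine

The subroutine maintains a negative example $(\mathcal A,a)$, initially $(\mathcal A_E,a_E)$, and a current individual $u$, initially $a$. To *attach* an example $(\mathcal B,b)$ at $u$ along $r$ is to add a fresh copy of $\mathcal B$ and an $r$-edge from $u$ to the copy of $b$. To *try* it is to attach it and ask whether $a$ is still negative. If so, the attempt *succeeds* and the addition is kept. Otherwise the addition is undone.

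We write $F\sqsubseteq_{t,r}F'$ if, in all models, every element of type $t$ that satisfies $\exists r.F$ also satisfies $\exists r.F'$. The subroutine alternates between two steps.

**Fill.** For each role name $r\in\Sigma$, try every member of $L$ along $r$. Let $N_r$ be the set of members that succeed at the current $u$.

**Probe.** For each $r$ that has an $N_r$-candidate and each $t\in T$, choose an $N_r$-candidate $E_{t,r}$ that is weakest for $\sqsubseteq_{t,r}$, and try its tree along $r$. At the first success, move $u$ to the root of the attached tree and go back to Fill. If all attempts fail, return $\bigcup_{t,r}\mathsf{du}(\exists r.E_{t,r})$.

**Lemma 3.** *In every call to $\mathsf{descend}$, $u$ is moved fewer than $\|C_T\|$ times. If $n\ge\|C_T\|$, then some element of $\mathcal D_{C_T}$ is covered by a returned example but by no member of $L$.*

It is essential that successful additions are kept. An ABox cannot in general force the type of $u$, so separate negative answers might be due to unrelated countermodels. Because $\mathcal A$ only grows, one countermodel of the final ABox accounts for all of them. The learner need not find out which type $u$ has in this countermodel, since it returns duals for all types.

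For illustration, let $\mathcal O=\{B\equiv\neg A\}$ and $C_T=\exists r.(A\sqcap\exists r.B)$, with $n$ large enough. The first call has $E=\top$. Fill succeeds exactly with the examples whose root satisfies $B$, so Probe attaches $A$ and moves down. There, Fill succeeds exactly with those whose root satisfies $A$. Probing $B$ fails, and $\mathsf{du}(\exists r.B)$ is returned. With the enlarged library, the second call probes $A\sqcap\exists r.B$ at the root and returns $\mathsf{du}(C_T)$.

## 4 Learning under $\mathcal{ELI}$-Ontologies

For a fixed ontology, the only expensive operation of Algorithm 1 is the choice of weakest candidates. Under $\mathcal{ELI}$-ontologies, it can be avoided.

**Theorem 2.** *$\mathcal{EL}$-concepts can be learned under $\mathcal{ELI}$-ontologies, using only membership queries, in time $f(\|\mathcal O\|)\cdot\mathrm{poly}(\|C_T\|,|\Sigma|)$ with $f$ doubly exponential.*

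We combine duals with the scheme of products and minimization used by ten Cate et al. [2013] and Funk et al. [2021], from whom we also take the measure of progress.

### 4.1 Named Ontologies

Call $\mathcal O$ *named* if every concept in $\mathsf{sub}(\mathcal O)$ is equivalent under $\mathcal O$ to a concept name in $\mathsf{sig}(\mathcal O)$. Let $\mathcal O$ be a named $\mathcal{ELI}$-ontology. An ABox is *saturated* if some map $\tau$ from its individuals to $T$ satisfies (T1) and (T2). This map is unique.

**Lemma 4.** *For every saturated ABox $\mathcal A$, one can construct a model $\mathcal M_{\mathcal A}\supseteq\mathcal A$ with $2|T|$ further elements such that $(\mathcal A,a)\preceq(\mathcal I,d)$ implies $(\mathcal M_{\mathcal A},a)\preceq(\mathcal I,d)$ for all models $\mathcal I$.*

A *tree* is the ABox $\mathcal B$ of an $\mathcal{EL}$-concept $C_{\mathcal B}$, viewed as an example with its root $a_{\mathcal B}$. It is *tight* if it is saturated and positive, and deleting any non-root individual together with its descendants makes it negative.

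**Lemma 5.** *There is a polynomial time procedure $\mathsf{extract}$, using membership queries, that turns a finite pointed model $(\mathcal P,p)$ of $C_T$ into a tight tree with at most $\|C_T\|$ individuals and a homomorphism to $(\mathcal P,p)$.*

> **Algorithm 2.**
>
> 1. Let $\mathcal B$ be the result of $\mathsf{extract}$ on the one-element model with all concept names and all loops.
> 2. While some $(\mathcal D,d)\in\mathsf{du}(C_{\mathcal B})$ is positive, set $\mathcal B:=\mathsf{extract}(\mathcal M_{\mathcal B}\times\mathcal D,(a_{\mathcal B},d))$.
> 3. Return $\mathcal B$.

**Lemma 6.** *Algorithm 2 returns a tight tree $\mathcal B$ with $C_{\mathcal B}\equiv_{\mathcal O}C_T$ in time $2^{O(\|\mathcal O\|)}\cdot\mathrm{poly}(\|C_T\|,|\Sigma|)$.*

### 4.2 Unrestricted Ontologies

An $\mathcal{ELI}$-ontology $\mathcal O$ becomes a named ontology $\mathcal O'$, with the same number of types, when we add $N_C\equiv C$ with a fresh name $N_C$ for each $C\in\mathsf{sub}(\mathcal O)$. In a membership query, $N_C(a)$ can be replaced by a fresh copy of $\mathcal A_C$ rooted at $a$. By Lemma 1, this preserves the answer. We can thus run Algorithm 2 under $\mathcal O'$ and obtain a tight tree $\mathcal B$.

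The same replacement is not possible in the output, since $C$ may contain inverse roles. Instead, call the set of $\mathcal O'$-types that are consistent with a concept its *profile*. For $m\ge1$, obtain the concept $H_m$ from $\mathcal B$ as follows. Delete all fresh names. Then, for each individual $b$ and each profile, conjoin at $b$ one $\mathcal{EL}$-concept over $\Sigma$ that has this profile, has size at most $m$, and holds at $b$ in $\mathcal M_{\mathcal B}$, if there is one.

**Lemma 7.** *$H_m$ is computable in time polynomial in $m$, $\|\mathcal B\|$, $|\Sigma|$, $\|\mathcal O\|$, and $2^{|T|}$. We have $C_T\sqsubseteq_{\mathcal O}H_m$ for all $m$, and $H_m\sqsubseteq_{\mathcal O}C_T$ for $m\ge\|C_T\|$.*

The learner outputs the first $H_m$ whose tree is positive. This proves Theorem 2.

## 5 Lower Bounds

In this section, $b$ ranges over $\{0,1\}$, and $\langle C_1,\dots,C_\ell\rangle$ abbreviates $\exists r.(C_1\sqcap\exists r.(C_2\sqcap\cdots\exists r.C_\ell))$.

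### 5.1 One Disjunction

Let $\mathcal O_\vee$ consist of the following inclusions. All but the first are in $\mathcal{ELI}$.

$$
\begin{gathered}
\top\sqsubseteq X_0\sqcup X_1\qquad X_0\sqsubseteq\mathsf{On}\qquad\exists r.\mathsf{On}\sqsubseteq\mathsf{On}\qquad\exists r^-.\mathsf{On}\sqsubseteq\mathsf{On}\\
\mathsf{On}\sqcap Y_b\sqcap\exists r^-.X_b\sqsubseteq\mathsf{Sel}\qquad X_1\sqcap V_b\sqsubseteq V_{1-b}
\end{gathered}
$$

**Theorem 3.** *Unless P = NP, $\mathcal{EL}$-concepts are not polynomial time learnable under $\mathcal O_\vee$ using membership and equivalence queries.*

We reduce from SAT by the method of Aizenstein et al. [1998], in which a learner is used to decide whether a given function has a representation in the class. Our targets spell out a satisfying assignment along a path. Where $\mathsf{On}$ holds, this path is implied by the rest of the target. Where $\mathsf{On}$ fails, $V_0$ and $V_1$ coincide. The oracle's answers thus do not depend on the assignment, and yet every equivalent $\mathcal{EL}$-concept must contain one.

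### 5.2 Number Restrictions

Let $P$ and $Z$ abbreviate $\neg P'$ and $\neg Z'$ for concept names $P',Z'$, so that an ABox cannot assert them. Bienvenu et al. [2014] hide symbols from the data in a similar way. Let $\mathcal O_\le$ be the $\mathcal{ALCIQ}$-ontology

$$
\begin{aligned}
&(1)&&\top\sqsubseteq({\le}1\,r^-.\top)\sqcap({\le}1\,r.K)\qquad V_0\sqcap V_1\sqsubseteq\bot\qquad\mathsf{Last}\sqcap\exists r.K\sqsubseteq\bot\\
&(2)&&\mathsf{Last}\sqsubseteq K\sqcap P\qquad\exists r.K\sqsubseteq K\qquad\exists r.(P\sqcap V_b)\sqsubseteq P\\
&(3)&&\exists r.(P\sqcap V_b)\sqsubseteq\exists r.(V_{1-b}\sqcap Z)\\
&(4)&&\top\sqsubseteq\exists r.V_0\sqcap\exists r.V_1\sqcap\exists r.Z\\
&(5)&&Z\sqsubseteq\mathsf{End}\sqcap\forall r.Z
\end{aligned}
$$

**Theorem 4.** *$\mathcal{EL}$-concepts are not polynomial query learnable under $\mathcal O_\le$ using membership and CQ-equivalence queries.*

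The targets are
$$C_w=\exists r^n.\mathsf{Last}\sqcap\langle V_{w_1},\dots,V_{w_{n-1}},V_{w_n}\sqcap\mathsf{End}\rangle,\qquad w\in\{0,1\}^n,$$
where $\exists r^n$ is $\exists r$ nested $n$ times. As in Angluin [1988] and Funk et al. [2021], the oracle uses examples that are positive for all targets but one. Here such an example is a path that spells a word $u$ and ends in $\mathsf{Last}$. The ontology generates all words that branch off from $u$. It need not know $n$, because the first conjunct of the target checks the length of the path.

## 6 Conclusion

Within $\mathcal{ALCI}$, every superpolynomial lower bound on the query complexity of learning $\mathcal{EL}$-concepts must use growing ontologies. For a single ontology, disjunction can make learning computationally hard, and number restrictions can force exponential total query size. We do not know whether Theorem 4 holds without inverse roles, or whether Theorem 1 extends to nominals and transitive roles. It is also open whether the factor $f$ in Theorem 2 can be made single exponential for ontologies that are not named.

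## A Proofs for Section 2

**Proof of Lemma 1.** For Point 1, induction on $C\in\mathsf{sub}(\mathcal O)$ shows that $d\in C^{\mathcal I}$ iff $C\in\tau(d)$. Existential restrictions use (T2) in one direction and (T3) in the other. Every type in $T$ respects the inclusions of $\mathcal O$, so $\mathcal I$ is a model.

In Point 2, "only if" is immediate. For "if", extend $h$ by the identity to the disjoint union of $\mathsf{ind}(\mathcal A)$ and the domain of $\mathcal I$. On this set, make an assertion true iff its $h$-image is in $\mathcal I$. The result contains $\mathcal A$, and each element satisfies the same $\mathcal{ALCI}$-concepts as its image. ∎

**Proof of Lemma 2.** We begin with an observation.

$(*)$ Let $(\mathcal I,d)$ realize an element $(t,\alpha)$ of $\mathcal D_C$, and let $e$ be an $R$-successor of $d$. Then $(\mathcal I,e)$ realizes an $R$-successor of $(t,\alpha)$ in $\mathcal D_C$.

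Indeed, if $R=r$ and $\alpha=\exists r.E$, then some $\alpha'\in\mathsf{top}(E)$ is false at $e$, and we take $(\mathsf{tp}_{\mathcal I}(e),\alpha')$. In all other cases we take $(\mathsf{tp}_{\mathcal I}(e),\bot)$.

*Point 1.* The map $(t,\alpha)\mapsto t$ satisfies (T1) and (T2) by definition, and (T3) by $(*)$. Hence $\mathcal D_C$ is a model in which $(t,\alpha)$ has type $t$.

We show by induction on $\alpha$ that $\alpha$ is false at $(t,\alpha)$. This is clear for $\bot$. For a concept name $A$, it holds because $A\notin t$ for every reason $(t,A)$. If $\alpha=\exists r.E$, then every $r$-successor has the form $(t',\alpha')$ with $\alpha'\in\mathsf{top}(E)$, and so falsifies $E$ by induction.

Finally, let $\mathcal I$ be a model, and relate each element to all elements of $\mathcal D_C$ that it realizes. This relation respects concept names, so by $(*)$ it is a simulation.

*Point 2.* Members of $\mathsf{du}(C)$ are pointed models that falsify $C$. Conversely, a pointed model of $D\sqcap\neg C$ realizes some $(t,\alpha)$ with $\alpha\in\mathsf{top}(C)$. Then $(\mathcal D_C,(t,\alpha))$ satisfies $D$ by Point 1.

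*Point 3.* The reasons can be computed by induction on $\alpha$:

- $(t,\bot)$ is always a reason;
- $(t,A)$ is a reason iff $A\notin t$;
- $(t,\exists r.E)$ is a reason iff for each $\exists r.G\in t$ there is a reason $(t',\alpha')$ with $t\to_r t'$, $G\in t'$, and $\alpha'\in\mathsf{top}(E)$.

Necessity is clear in the second case and follows from $(*)$ in the third. For sufficiency, add the pair to $\mathcal D_C$ with the prescribed assertions. Then (T3) holds at the new element, by the stated condition for the role name of an existential $\alpha$ and by elements $(t',\bot)$ for all other roles. As in Point 1, we obtain a model in which the pair is realized. ∎

## B Proofs for Section 3

**Proof of Lemma 3.** Consider any moment between two attempts. Let $\mathcal A$ be the current ABox and let $u_0=a,u_1,\dots,u_k$ be the values that $u$ has taken, joined by edges $r_i(u_i,u_{i+1})$. These are the only edges of $\mathcal A$ that end in some $u_i$. Let $E_0=E$, and for $i>0$ let $E_i$ be the concept whose tree was attached with root $u_i$.

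Since $(\mathcal A,a)$ is negative, there is a model $\mathcal I\supseteq\mathcal A$ with $u_0\notin C_T^{\mathcal I}$. Put $t_i=\mathsf{tp}_{\mathcal I}(u_i)$ and choose $\alpha_0\in\mathsf{top}(C_T)$ false at $u_0$. For $i<k$, if $\alpha_i$ has the form $\exists r_i.F$, choose $\alpha_{i+1}\in\mathsf{top}(F)$ false at $u_{i+1}$. Otherwise put $\alpha_{i+1}=\bot$. Then $(\mathcal I,u_i)$ realizes $(t_i,\alpha_i)$, which is an element of $\mathcal D_{C_T}$.

*Claim 1.* Let $i\le k$, and let $(\mathcal M,m)$ be a pointed model such that $t_i\to_r\mathsf{tp}_{\mathcal M}(m)$ and, if $\alpha_i$ has the form $\exists r.F$, then $m\notin F^{\mathcal M}$. Let $(\mathcal B,b)$ have a homomorphism to $(\mathcal M,m)$. Then $(\mathcal A,a)$ remains negative when $(\mathcal B,b)$ is attached at $u_i$ along $r$.

*Proof of Claim 1.* Let $\mathcal J$ be the disjoint union of $\mathcal I$, a copy $\mathcal I'$ of $\mathcal I$, and $\mathcal M$, extended by new elements $v_0,\dots,v_k$. Give $v_j$ the concept names that $u_j$ has in $\mathcal I$, and add the edges

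- $s(v_j,e)$ for all $s(u_j,e)\in\mathcal I$;
- $s(e',v_j)$ for all $s(e,u_j)\in\mathcal I$, where $e'$ is the copy of $e$ in $\mathcal I'$;
- $r_j(v_j,v_{j+1})$ for $j<k$, and $r(v_i,m)$.

Assign the type $t_j$ to $v_j$ and keep all other types. Then (T1)–(T3) hold, so $\mathcal J$ is a model. No edge leaves $\mathcal I$ or $\mathcal M$, so their elements satisfy the same $\mathcal{EL}$-concepts as before.

We show for $j=k,\dots,0$ that $\alpha_j$ is false at $v_j$. This is clear for $\bot$ and for concept names. Let $\alpha_j=\exists s.F$. The $s$-successors of $v_j$ in $\mathcal I$ falsify $F$ because $u_j\notin\alpha_j^{\mathcal I}$. If $m$ is an $s$-successor, it falsifies $F$ by assumption. If $v_{j+1}$ is an $s$-successor, then $s=r_j$ and $\alpha_{j+1}\in\mathsf{top}(F)$, so it falsifies $F$ by induction.

Thus $v_0\notin C_T^{\mathcal J}$. Map each $u_j$ to $v_j$, the other individuals of $\mathcal A$ to themselves in $\mathcal I$, and $\mathcal B$ into $\mathcal M$. This is a homomorphism from the extended ABox to $\mathcal J$, and Lemma 1 yields the claim.

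*Claim 2.* No $(t_i,\alpha_i)$ is covered by a member of $L$.

*Proof of Claim 2.* Suppose that $(\mathcal M,m)\in L$ covers $(t_i,\alpha_i)$. Then $(\mathcal I,u_i)\preceq(\mathcal M,m)$, so $m$ satisfies $E_i$.

If $i=0$, then $m$ falsifies $C_T$, so $(\mathcal M,m)\in N$. This contradicts that $E_0$ is an $N$-candidate.

If $i>0$, then $m$ has type $t_i$ and falsifies $\alpha_i$. By Claim 1, attaching $(\mathcal M,m)$ at $u_{i-1}$ along $r_{i-1}$ keeps $\mathcal A$ negative. The ABox that Fill queried when it made this attempt is, up to renaming, a subset of the resulting ABox. The attempt therefore succeeded, and $(\mathcal M,m)$ was put into $N_{r_{i-1}}$. This contradicts the choice of $E_i$ and proves the claim.

The initial library covers all reasons $(t,\bot)$ and $(t,A)$. By Claim 2, every $\alpha_i$ is thus an existential restriction, and $\alpha_{i+1}$ is a proper subconcept of $\alpha_i$. Hence $k<\|C_T\|$, which is the first statement of the lemma.

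Now let $n\ge\|C_T\|$ and consider the moment at which the subroutine returns. Write $t=t_k$ and $\alpha_k=\exists r.F$. Every member of $N_r$ is attached at $u_k$ along $r$ in $\mathcal A\subseteq\mathcal I$, and so falsifies $F$. Thus $F$ is an $N_r$-candidate, and $E'=E_{t,r}$ is defined.

Suppose that $E'\not\sqsubseteq_{t,r}F$. Then some element of type $t$ in some model $\mathcal M$ has an $r$-successor $m$ that satisfies $E'$ but not $F$. By Claim 1, the attempt to attach the tree of $E'$ would have succeeded, a contradiction. Hence $E'\sqsubseteq_{t,r}F$, and also $F\sqsubseteq_{t,r}E'$ because $E'$ is weakest.

The pairs $(t,\exists r.E')$ and $(t,\exists r.F)$ are therefore realized by the same pointed models. By Lemma 2, a member of $\mathsf{du}(\exists r.E')$ covers $(t_k,\alpha_k)$. By Claim 2, no member of $L$ does. ∎

**Proof of Theorem 1.** Every returned concept has passed the test in Step 3 and is thus correct. Suppose that the algorithm reaches $n=\|C_T\|$. Then $C_T$ is an $N$-candidate in every round, so the algorithm returns as soon as $(\mathcal A_E,a_E)$ is positive. At most $n|T|$ elements of $\mathcal D_{C_T}$ are initially uncovered, and by Lemma 3 each execution of Step 4 covers another one. The algorithm thus returns within $n|T|+1$ rounds.

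At all times, $n\le\|C_T\|$ and
$$|L|\le(|\Sigma|+1)|T|+(n|T|+1)\,|\Sigma|\,|T|^2,$$
and each member of $L$ has at most $(n+2)|T|$ elements. A call to $\mathsf{descend}$ makes at most $\|C_T\|\cdot|\Sigma|\cdot(|L|+|T|)$ attempts, each of which adds a member of $L$ or the tree of a concept of size at most $n$. This gives the bound on the queries.

By Lemma 2, the relation $\sqsubseteq_{\mathcal O}$ is decidable in polynomial time when $T$ is part of the input. So is $F\sqsubseteq_{t,r}F'$, which fails iff $(t,\exists r.F')$ is a reason that satisfies $\exists r.F$ in $\mathcal D_{\exists r.F'}$. A weakest candidate can thus be found by prefix search with a $\Sigma_2^p$-oracle, and in polynomial time if P = NP. ∎

## C Proofs for Section 4

An $\mathcal{ELI}$-concept holds at $(d,e)$ in a direct product iff it holds at $d$ and at $e$. Under an $\mathcal{ELI}$-ontology, products of models are thus models, and $T$ is closed under intersection. Moreover, $t_1\to_r t_1'$ and $t_2\to_r t_2'$ imply $t_1\cap t_2\to_r t_1'\cap t_2'$.

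For a role name $r$ and $\exists r.G\in t$, there is hence a least type $\mathsf{succ}(t,r,G)$ among the types $t'$ with $G\in t'$ and $t\to_r t'$. It has the following property:

$(**)$ If $t\subseteq t_1$, $t_1\to_r t_2$, and $G\in t_2$, then $\mathsf{succ}(t,r,G)\subseteq t_2$.

This holds because $t=t\cap t_1\to_r\mathsf{succ}(t,r,G)\cap t_2$.

**Proof of Lemma 4.** For each $t\in T$, add to $\mathcal A$ an element $c_t$ with the concept names in $t$, and put $\tau(c_t)=t$. For each element $x$, old or new, and each $\exists r.G\in\tau(x)$ with $r$ a role name, add an $r$-edge from $x$ to $c_{\mathsf{succ}(\tau(x),r,G)}$. To supply predecessors, add a disjoint copy of $\mathcal D_\top$ and edges $r((t,\bot),x)$ whenever $t\to_r\tau(x)$. The result $\mathcal M_{\mathcal A}$ is a model by Lemma 1. No edge enters the copy of $\mathcal D_\top$.

Let $S$ be a simulation from $\mathcal A$ to a model $\mathcal I$. Extend it by all pairs $(c_t,e)$ with $t\subseteq\mathsf{tp}_{\mathcal I}(e)$. Since $\mathcal O$ is named, every pair $(x,e)$ of the extended relation satisfies $\tau(x)\subseteq\mathsf{tp}_{\mathcal I}(e)$. If an edge leaving $x$ was added for $\exists r.G$, then $e$ has an $r$-successor that satisfies $G$. By $(**)$, this successor is related to the endpoint of the edge. The extended relation is thus a simulation. ∎

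Two consequences will be used for saturated ABoxes. First, $(\mathcal A,a)$ is positive for an $\mathcal{EL}$-concept iff that concept holds at $a$ in $\mathcal M_{\mathcal A}$. Second, if $(\mathcal A,a)\preceq(\mathcal A',a')$ and $(\mathcal A,a)$ is positive, then so is $(\mathcal A',a')$.

**Proof of Lemma 5.** We maintain an ABox $\mathcal A$ that consists of $\mathcal P$, a disjoint tree $\mathcal B$, and edges from $\mathcal B$ to $\mathcal P$, called *links*. A *copy* of an element $q$ of $\mathcal P$ is a fresh individual $b$ of $\mathcal B$ with the concept names of $q$ and a link $s(b,q')$ for each $s(q,q')\in\mathcal P$.

Start with a copy $a$ of $p$ as the root. While there is a link $r(b,q)$, delete it. If this makes $(\mathcal A,a)$ negative, add a copy $b'$ of $q$ as an $r$-child of $b$. Return $\mathcal B$ when no link is left.

The ABox is always saturated, and mapping copies to their originals is a homomorphism from $\mathcal B$ to $\mathcal P$. After each iteration:

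1. $(\mathcal A,a)$ is positive;
2. deleting any edge of $\mathcal B$ from $\mathcal A$ makes it negative.

Point 1 holds initially since $(\mathcal P,p)\preceq(\mathcal A,a)$. When a link is replaced by an edge to a copy $b'$ of $q$, the identity together with $(q,b')$ is a simulation from the old ABox to the new one. Point 2 holds for an edge when it is created, by the answer to the membership query. It is preserved when links are deleted. It is also preserved when a link is replaced, since the identity together with $(b',q)$ is a simulation from the new ABox to the old one, even after the edge in question is deleted from both.

By Points 1 and 2, $C_T$ has a match at $a$ in $\mathcal M_{\mathcal A}$, and this match uses every edge of $\mathcal B$. So $\mathcal B$ never has more than $\|C_T\|$ individuals, and only polynomially many links are created. At the end, $(\mathcal A,a)\preceq(\mathcal B,a)$. Hence $\mathcal B$ is positive, and it is tight by Point 2. ∎

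**Lemma 8.** *Let $\mathcal B$ be a tight tree and $\mathcal B'$ a positive saturated tree. The image of every root-preserving homomorphism $g$ from $\mathcal B'$ to $\mathcal M_{\mathcal B}$ contains $\mathsf{ind}(\mathcal B)$.*

*Proof.* No edge leads from an element $c_t$ to $\mathcal B$. The individuals of $\mathcal B$ in the image therefore form a subtree $\mathcal B''$ that contains the root, and $g$ maps into $\mathcal M_{\mathcal B''}$. As this is a model and $\mathcal B'$ is positive, its root satisfies $C_T$. So $\mathcal B''$ is positive, and $\mathcal B''=\mathcal B$ by tightness. ∎

**Proof of Lemma 6.** The arguments of $\mathsf{extract}$ are pointed models of $C_T$. On termination, $C_{\mathcal B}\sqsubseteq_{\mathcal O}C_T$ because $\mathcal B$ is positive, and the converse holds by Lemma 2.

Consider an iteration that replaces $\mathcal B$ by $\mathcal B'$. The projections yield a homomorphism $g$ from $\mathcal B'$ to $\mathcal M_{\mathcal B}$ and show that $C_{\mathcal B'}$ holds in $(\mathcal D,d)$. By Lemma 8, $\mathcal B'$ has at least as many individuals as $\mathcal B$. If the numbers are equal, then $g$ is an isomorphism of the underlying edge-labeled trees. In that case $\mathcal B'$ has strictly fewer concept assertions, since $C_{\mathcal B}$ is false in $(\mathcal D,d)$. There are thus at most $\|C_T\|(\|C_T\|\,|\Sigma|+1)$ iterations, each within the stated time bound. ∎

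**Proof of Lemma 7.** We work under $\mathcal O'$, which has the same consequences over $\Sigma$ as $\mathcal O$. By Lemma 2, the profile of $H$ is the set of all $t$ such that $H$ holds at $(t,\bot)$ in $\mathcal D_\top$. The profiles of $H\sqcap H'$ and $\exists r.H$ are therefore determined by those of $H$ and $H'$. For $\ell=1,\dots,m$, each element $p$ of $\mathcal M_{\mathcal B}$, and each profile, dynamic programming finds a concept of size $\ell$ over $\Sigma$ with that profile that holds at $p$, if one exists. This gives the time bound.

Since $H_m$ holds at $a_{\mathcal B}$ in $\mathcal M_{\mathcal B}$, it subsumes $C_{\mathcal B}$ and thus $C_T$.

For the converse, let $\mathcal S$ be $\mathcal A_{C_T}$ extended by all entailed concept assertions. Every homomorphism from $\mathcal A_{C_T}$ to a model is also a homomorphism from $\mathcal S$. Moreover, $\mathcal S$ is saturated: take the types on the diagonal of a finite product of models of $\mathcal A_{C_T}$ that includes a countermodel for each non-entailed assertion. As $C_{\mathcal B}$ and $C_T$ are equivalent, there are root-preserving homomorphisms $g:\mathcal B\to\mathcal M_{\mathcal S}$ and $h:\mathcal S\to\mathcal M_{\mathcal B}$.

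*Claim.* There is a root-preserving homomorphism $v:\mathcal B\to\mathcal S$ with $h(v(b))=b$ for all $b$.

*Proof of the claim.* Define $\sigma:\mathcal B\to\mathcal M_{\mathcal B}$ from the root downwards. If $g(b)\in\mathsf{ind}(\mathcal S)$, put $\sigma(b)=h(g(b))$. Otherwise $b$ is an $r$-child of some $b_0$, and $g(b)=c_{\mathsf{succ}(\tau(g(b_0)),r,G)}$ for some $G$. Put $\sigma(b)=c_{\mathsf{succ}(\tau(\sigma(b_0)),r,G)}$. Induction with $(**)$ gives $\tau(g(b))\subseteq\tau(\sigma(b))$, so $\sigma$ is well defined and a homomorphism.

By Lemma 8, $\sigma$ permutes $\mathsf{ind}(\mathcal B)$. Hence the second case never occurs, and $\sigma=h\circ g$ is an automorphism of the finite ABox $\mathcal B$. The map $v=g\circ\sigma^{-1}$ proves the claim.

Let $C_b$ be the subconcept of $C_T$ rooted at $v(b)$. By the claim, it holds at $b$ in $\mathcal M_{\mathcal B}$. For $m\ge\|C_T\|$, a concept with the profile of $C_b$ is thus conjoined at $b$ in $H_m$.

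Now let $d\in H_m^{\mathcal I}$ for a model $\mathcal I$, and let $e$ be the restriction of a witnessing match to $\mathsf{ind}(\mathcal B)$. For each $b$, the type of $e(b)$ is in the profile of $C_b$. Choose a pointed model $(\mathcal I_b,d_b)$ of $C_b$ with that type. Obtain $\mathcal J$ from $\mathcal I$ by adding disjoint copies of all $\mathcal I_b$ and giving each $e(b)$, in addition, the concept names and outgoing edges of $d_b$. By Lemma 1, $\mathcal J$ is a model in which all types are unchanged, and $e(b)\in C_b^{\mathcal J}$.

Since $v$ embeds $\mathcal B$ as a subtree of $\mathcal S$ containing the root, the map $v(b)\mapsto e(b)$ extends to a homomorphism from $\mathcal A_{C_T}$ to $\mathcal J$, and hence from $\mathcal S$ to $\mathcal J$. So $e(b)$ satisfies in $\mathcal J$ all fresh names of $b$. As types are unchanged, it satisfies them in $\mathcal I$ too. All other assertions of $\mathcal B$ were kept in $H_m$. Thus $d\in C_{\mathcal B}^{\mathcal I}=C_T^{\mathcal I}$. ∎

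## D Proofs for Section 5

**Proof of Theorem 3.** All subsumptions are under $\mathcal O_\vee$. Let $\varphi$ be a CNF formula with $n\ge1$ variables. By repeating clauses, assume that they are indexed by the words $x\in\{0,1\}^k$, with $k\ge1$. Put $V=V_0\sqcap V_1$. For a literal $\ell$ that is true iff variable $j$ has value $b$, let $P_\ell=\langle V,\dots,V,V_b,V,\dots,V\rangle$, of length $n$ and with $V_b$ in position $j$. Define

- $F_x$ as the conjunction of all $P_\ell$ with $\ell$ in clause $x$, for $|x|=k$;
- $F_y=\exists r.(Y_0\sqcap F_{y0})\sqcap\exists r.(Y_1\sqcap F_{y1})$ for $|y|<k$, and $F=F_\varepsilon$;
- $G_w=\langle\mathsf{Sel},\dots,\mathsf{Sel},V_{w_1},\dots,V_{w_n}\rangle$ with $k$ occurrences of $\mathsf{Sel}$, for $w\in\{0,1\}^n$;
- $G$ like $G_w$, but with $V$ in each of the last $n$ positions;
- $Q=F\sqcap(\mathsf{On}\sqcup G)$.

These concepts have size polynomial in that of $\varphi$. In a model, if $\mathsf{On}$ fails at an element, then it fails throughout the connected component. There, $X_1$ holds everywhere and $V_0$ and $V_1$ coincide.

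For an ABox $\mathcal A$, let $\mathcal A^b$ be the model obtained by asserting $X_b$ for all individuals and closing under the inclusions other than the first.

*Claim 1.* $\mathsf{On}\sqcap F\sqsubseteq G_w$ iff $w$ satisfies $\varphi$.

Let $w$ satisfy $\varphi$ and consider a match of $\mathsf{On}\sqcap F$ in a model. Starting at its root, repeat $k$ times: choose $b$ such that the current element satisfies $X_b$, and move to the $Y_b$-child in the match. Each element so reached satisfies $\mathsf{Sel}$, and the last one satisfies some $F_x$. If $\ell$ is a literal of clause $x$ that is true under $w$, then $P_\ell$ completes a match of $G_w$.

Let $w$ falsify clause $x$. In $\mathcal A_F$, assert $\mathsf{On}$ everywhere, $X_{x_{i+1}}$ at each depth $i<k$, $X_0$ at all depths $\ge k$, and $\mathsf{Sel}$ at the elements of depth $i$ that carry $Y_{x_i}$, for $1\le i\le k$. This is a model. Its only $\mathsf{Sel}$-path of length $k$ from the root leads to $F_x$, where no $P_\ell$ matches $w$. This proves Claim 1.

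*Claim 2.* If $w$ satisfies $\varphi$, then $Q\equiv F\sqcap G_w$. If $Q$ is equivalent to an $\mathcal{EL}$-concept $H$, then $\varphi$ is satisfiable.

For the first part, both concepts agree with $F$ where $\mathsf{On}$ holds, by Claim 1. They agree with $F\sqcap G$ where $\mathsf{On}$ fails.

For the second part, $H$ holds at the root of $(\mathcal A_{F\sqcap G})^1$, so it uses neither $\mathsf{On}$ nor $X_0$. Hence $\mathsf{On}$ is empty in $(\mathcal A_H)^1$, and the root of this model satisfies $G$. The closure has added no $\mathsf{Sel}$, and it has added $V_b$ only where $V_{1-b}$ was asserted. So $\mathcal A_H$ itself contains a match of some $G_w$. Then $\mathsf{On}\sqcap F\sqsubseteq Q\equiv H\sqsubseteq G_w$, and $w$ satisfies $\varphi$ by Claim 1. This proves Claim 2.

*Claim 3.* Membership and equivalence queries for $Q$ can be answered in polynomial time, with counterexamples of size polynomial in that of $\varphi$ alone.

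We show that $(\mathcal A,a)$ is positive for $Q$ iff $a$ satisfies $Q$ in both $\mathcal A^0$ and $\mathcal A^1$. "Only if" is clear. For "if", let $\mathcal I\supseteq\mathcal A$ be a model. All assertions of $\mathcal A^0$ over the symbols $r,Y_b,V_b$ are entailed by $\mathcal A$, so $a\in F^{\mathcal I}$. If $\mathsf{On}$ fails at $a$ in $\mathcal I$, then the component of $a$ in $\mathcal A^1$ is contained in $\mathcal I$. Then $\mathsf{On}$ fails at $a$ in $\mathcal A^1$, so $G$ holds there and thus in $\mathcal I$.

Now let $H$ be a hypothesis. We have $Q\sqsubseteq H$ iff $F\sqcap\mathsf{On}\sqsubseteq H$ and $F\sqcap G\sqsubseteq H$. Both tests take polynomial time by Lemma 2. If one fails, the tree of its left-hand side is a counterexample.

If $H\not\sqsubseteq Q$, take an element $d$ of a model that satisfies $H\sqcap\neg Q$, and let $t$ be its type. Either $d$ falsifies some $\alpha\in\mathsf{top}(F)$, or it falsifies both $\mathsf{On}$ and $\alpha=G$. In both cases, $(t,\alpha)$ satisfies $H\sqcap\neg Q$ in $\mathcal D_{F\sqcap G}$. It thus suffices to search this model for such an element, which is then a counterexample. This proves Claim 3.

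Suppose that there is a polynomial time learner. Run it with the oracle of Claim 3, for as many steps as its time bound allows for targets of size $\|F\sqcap G\|$ and for these counterexamples. Accept iff it outputs an $\mathcal{EL}$-concept equivalent to $Q$. By Claim 2, this decides satisfiability of $\varphi$ in polynomial time. ∎

**Proof of Theorem 4.** For an ABox $\mathcal A$, construct $\mathcal U_{\mathcal A}$ as follows, treating $P$ and $Z$ as initially empty concept names. Close $\mathcal A$ under (2). Add a fresh successor wherever the left-hand side of (3) holds. Give every element, old or new, three fresh successors for (4), and close under (5). Finally, interpret $P'$ and $Z'$ as the complements of $P$ and $Z$. Fresh elements satisfy none of $K$, $P$, $\mathsf{Last}$, and individuals do not satisfy $Z$.

For every model $\mathcal I\supseteq\mathcal A$, following the construction gives a map from $\mathcal U_{\mathcal A}$ to $\mathcal I$ that fixes the individuals and preserves $P$, $Z$, and all symbols except $P'$ and $Z'$. If $\mathcal U_{\mathcal A}$ violated (1) or an assertion of $\mathcal A$, the violation would involve only individuals and so would occur in $\mathcal I$ as well. For consistent $\mathcal A$, the interpretation $\mathcal U_{\mathcal A}$ is thus a model of $\mathcal A$ and $\mathcal O_\le$, and it gives the certain answers to all CQs without $P'$ and $Z'$.

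Call a directed path *labeled* if every element after the first satisfies $V_0$ or $V_1$. The $Z$-successors introduced for (4) satisfy neither. This yields:

$(\dagger)$ A labeled path from an individual to an element in $\mathsf{End}$ either consists of individuals or contains an element introduced for (3).

*Claim 1.* Every example $(\mathcal A,a)$ is positive either for at least $2^n-1$ of the targets $C_w$ or for at most $|\mathsf{ind}(\mathcal A)|$ of them.

We may assume that $\mathcal A$ is consistent and that $a$ satisfies $\exists r^n.\mathsf{Last}$ in $\mathcal U_{\mathcal A}$. By (1) and (2), there is then exactly one path from $a$ to an element in $\mathsf{Last}$, and it has length $n$.

If $a$ satisfies $P$, then this path lies in $P$ and is labeled by a word $u$. For $w\ne u$, follow it up to the first position where $w$ and $u$ differ, take the successor introduced for (3), and continue inside $Z$. This is a match of $C_w$.

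If $a$ does not satisfy $P$, then by (2) no element on a labeled path from $a$ does. Such a path contains no element introduced for (3). By $(\dagger)$, it consists of individuals if it ends in $\mathsf{End}$. By (1), each individual ends at most one labeled path of length $n$, and this path spells only one word. This proves Claim 1.

For $u\in\{0,1\}^n$, let $\mathcal E_u$ be an $r$-path $a_0,\dots,a_n$ with $V_{u_i}(a_i)$ for $1\le i\le n$ and $\mathsf{Last}(a_n)$. Let $\mathcal N$ be an $r$-path $b_0,\dots,b_n$ with $\mathsf{Last}(b_n)$, together with a disjoint copy of $\mathcal E_{0^n}$. These ABoxes are consistent, since the construction above yields models for them. By the proof of Claim 1 and by $(\dagger)$, the example $(\mathcal E_u,a_0)$ is positive for $C_w$ iff $w\ne u$, and $(\mathcal N,b_0)$ is negative for all $C_w$. In particular, the targets are pairwise inequivalent.

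*Claim 2.* If all $(\mathcal E_u,a_0)$ are positive for a CQ $q$, then so is $(\mathcal N,b_0)$.

Making $P$, $Z$, and $\mathsf{End}$ true everywhere in $\mathcal U_{\mathcal E_u}$ gives a model, so $q$ uses neither $P'$ nor $Z'$. We disregard these two names from now on. The query $q$ holds at $(a_0,\dots,a_0)$ in $\prod_u\mathcal U_{\mathcal E_u}$. It suffices to find a homomorphism $h$ from this product to $\mathcal U_{\mathcal N}$ that sends $(a_0,\dots,a_0)$ to $b_0$.

Components that do not contain this tuple are projected to $\mathcal U_{\mathcal E_{0^n}}$. The remaining component is a directed tree. Map $(a_i,\dots,a_i)$, which satisfies neither $V_0$ nor $V_1$, to $b_i$. Let $e$ be any other tuple in the tree, with parent $d$. If $e$ satisfies $V_b$, map it to the $V_b$-successor of $h(d)$ introduced for (4). Otherwise map it to the $Z$-successor of $h(d)$ introduced for (4).

Since $e$ satisfies neither $K$ nor $\mathsf{Last}$, only $\mathsf{End}$ remains to be checked. Suppose that $h(e)$ is not in $\mathsf{End}$, and thus not in $Z$. Then the path to $e$ runs through tuples $(a_l,\dots,a_l)$ up to some depth $i$, and continues through tuples that satisfy $V_{v_{i+1}},\dots,V_{v_j}$ for some bits $v_l$. Choose $u$ with $u_l=v_l$ for $i<l\le\min(j,n)$. In coordinate $u$, this gives a labeled path from $a_i$ that contains no element introduced for (3). No individual of $\mathcal E_u$ is in $\mathsf{End}$, so by $(\dagger)$, $e$ is not in $\mathsf{End}$. This proves Claim 2.

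The oracle maintains a set of targets that are consistent with its answers, initially all $C_w$.

- To a membership query, it answers "yes" in the first case of Claim 1 and "no" otherwise, and it discards the targets that disagree.
- To a CQ-equivalence query $q$, it returns some $(\mathcal E_u,a_0)$ that is negative for $q$ and discards $C_u$. If there is no such $u$, it returns $(\mathcal N,b_0)$, which is a counterexample for all targets by Claim 2.

The number of targets discarded by a query is at most the size of that query. The learner therefore needs queries of total size at least $2^n-1$ before a single target remains. All targets and counterexamples have size polynomial in $n$, so no polynomial bound is possible. ∎
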